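\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,enumitem,longtable}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[description]{leftmargin=3mm, style=nextline, itemsep=1mm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mphi}{\mathbb{M}^\phi}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Lip}{Lip}

\title[Existence in robust optimal transport]{Existence in robust optimal transport beyond countable damages and separated supports}
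\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem, introduced by De Masi, Marchese and Massaccesi, of designing a branched network that keeps working under random damages. For unoriented networks we prove existence of minimizers for upper semicontinuous damages with an arbitrary probability law, for every nondecreasing, subadditive, lower semicontinuous cost, and for integrable pay-offs.

In the Lagrangian model, existence was known for countably many damages, unbounded costs, and source and target with disjoint supports. We show that, if traffic plans of infinite mass are allowed, no condition on the supports is needed, provided that the cost is unbounded or the law is purely atomic. For concave unbounded costs and bounded pay-offs, these minimizers have finite mass whenever $\int|x-y|^{-1}\dd\xi$ is bounded over the partial couplings $\xi$ of source and target. This condition is sharp for every datum supported in the interior of a convex domain of dimension at least two: if it fails, there are a concave unbounded cost and countably many damages for which no traffic plan of finite mass is a minimizer.
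\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

A network that only minimizes its construction cost has little redundancy, so a single interruption can stop a large part of the transport. In \emph{robust optimal transport}, introduced in \cite{DMM25}, the network is built before a random damage is revealed. One then chooses a recovery plan inside the network and is rewarded for the mass that it delivers.

The existence theorems of \cite{DMM25} concern countably many damages. They do not cover, for instance, the removal of a ball with uniformly distributed center. The only one that allows a partial loss of efficiency also requires a positive distance between source and target. This excludes the irrigation of a region from a point inside it. We remove the first restriction and determine how far the second can be weakened.

Throughout the paper the data are the following.
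\begin{itemize}
\item A compact set $X\subset\R^n$ and a finite signed measure $\nu$ on $X$, with Jordan decomposition $\nu^+-\nu^-$. We set $\beta\coloneqq\nu^-(X)$ and ignore the trivial case $\beta=0$.
\item A nondecreasing, subadditive, lower semicontinuous cost $\phi\colon[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$. The slope $\phi'(0)\in(0,+\infty]$ may be finite.
\item A complete probability space $(\Omega,\mathcal F,\PP)$ of scenarios.
\item A jointly measurable damage $f\colon\Omega\times X\to[0,1]$, upper semicontinuous in the second variable. The efficiency of a curve $\gamma$ in the scenario $\omega$ is $\hat f(\omega,\gamma)\coloneqq\inf_t f(\omega,\gamma(t))$.
\item A jointly measurable pay-off $h\colon\Omega\times X\to[0,+\infty)$, integrable with respect to $\PP\otimes|\nu|$.
\end{itemize}
The setting of \cite{DMM25} is the case in which $\Omega=\mathbb N$, $\phi'(0)=+\infty$, and $h$ is bounded and continuous in $x$.

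Let $\Gamma\coloneqq C([0,1];X)$ and $e_t(\gamma)\coloneqq\gamma(t)$. A \emph{traffic plan} is a finite Borel measure $Q$ on $\Gamma$ with $\int L(\gamma)\dd Q<+\infty$, where $L$ is the length. All our quantities are invariant under reparametrization, so this is equivalent to the notion used in \cite{DMM25}. We call $Q$ \emph{admissible} if
\begin{equation}\label{eq:adm}
(e_0)_\#Q\le\nu^-,\qquad (e_1)_\#Q\le\nu^+ .
\end{equation}
This is how we read the constraint $(e_1)_\#Q-(e_0)_\#Q\preceq\nu$ of \cite{DMM25}, in agreement with the description given there. Cancellations between the marginals must be excluded, or constant curves could earn an unbounded reward at no cost. The reward of $Q$ in the scenario $\omega$ is
\[
G(\omega,Q)\coloneqq\int_\Gamma \hat f(\omega,\gamma)\big(h(\omega,\gamma(0))+h(\omega,\gamma(1))\big)\dd Q(\gamma).
\]

\subsection{Eulerian formulation}
Here the network is an unoriented finite positive measure $\mu$ on $X$. We split it into its rectifiable and diffuse parts, $\mu=\theta\HH\res E+\mu^d$, and set
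\[
\Mphi(\mu)\coloneqq\int_E\phi(\theta)\dd\HH+\phi'(0)\,\mu^d(X),\qquad\text{where }\infty\cdot0=0 .
\]
By \cite[Example 5.2]{DMM25}, currents do not record enough information to evaluate the efficiency under a general damage. We therefore use traffic plans as recovery plans. We constrain only their \emph{intensity} $\mu_Q\coloneqq\int\ell_\gamma\dd Q(\gamma)$, where $\ell_\gamma$ is the length measure of $\gamma$.

\begin{theorem}\label{thm:euler}
For all data as above, the energy
\begin{equation}\label{eq:enE}
\Mphi(\mu)-\int_\Omega G(\omega,Q_\omega)\dd\PP(\omega)
\end{equation}
has a minimizer among the pairs $(\mu,\{Q_\omega\})$, where $\mu$ is a finite positive measure and $\{Q_\omega\}$ is a measurable family of admissible traffic plans with $\mu_{Q_\omega}\le\mu$. If $\phi'(0)=+\infty$, the optimal network is rectifiable.
\end{theorem}

When the damages are complete interruptions, we can return to currents.

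\begin{corollary}\label{cor:currents}
Assume that $f(\omega,\cdot)=\mathbf 1_{X\setminus S_\omega}$ with $S_\omega$ relatively open. Then
\begin{equation}\label{eq:enC}
\Mphi(\mu)-\int_\Omega\int_X h(\omega,x)\dd|\partial T_\omega|(x)\dd\PP(\omega)
\end{equation}
has a minimizer among finite positive measures $\mu$ and measurable families of normal $1$-currents $T_\omega$ such that
\[
\|T_\omega\|\le\mu,\qquad\supp T_\omega\subseteq X\setminus S_\omega,\qquad\partial T_\omega\preceq\nu .
\]
If $\phi'(0)=+\infty$, the optimal $\mu$ and $T_\omega$ are rectifiable.
\end{corollary}

This contains \cite[Theorem 1.1]{DMM25}.

\subsection{Lagrangian formulation}
Now the network is itself a traffic plan $P$. Its multiplicity is $|x|_P\coloneqq P(\{\gamma:x\in\im\gamma\})$, and its cost is
\[
\Mphi(P)\coloneqq\int_X\psi(|x|_P)\dd\mu_P(x),\qquad\text{where }\psi(t)\coloneqq\frac{\phi(t)}t,\quad\psi(0)\coloneqq\phi'(0).
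\]
A competitor is a pair $(P,\{P_\omega\})$, where $\{P_\omega\}$ is a measurable family of admissible traffic plans with $P_\omega\le P$. Its energy is
\begin{equation}\label{eq:enL}
\Mphi(P)-\int_\Omega G(\omega,P_\omega)\dd\PP(\omega).
\end{equation}
Different scenarios may use different curves, so $\nu$ does not bound the mass of $P$. We treat existence and finiteness of the mass as separate questions.

A traffic plan is \emph{loop-free} if it is concentrated on \emph{arcs}, that is, injective Lipschitz curves of constant speed. A \emph{generalized traffic plan} $P$ is the supremum of an increasing sequence of loop-free traffic plans. Its cost is the supremum of $\Mphi(P')$ over the traffic plans $P'\le P$.

\begin{theorem}\label{thm:lagr}
Assume that $\phi$ is unbounded or that $\PP$ is purely atomic. Then \eqref{eq:enL} has a minimizer among the competitors whose network is a generalized traffic plan, and the minimum equals the infimum over traffic plans. If $\phi$ is unbounded and $\dist(\supp\nu^-,\supp\nu^+)>0$, the minimum is attained by a traffic plan.
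\end{theorem}

The last assertion contains \cite[Theorem 1.2]{DMM25}. For countably many damages, the first assertion needs neither of the two additional hypotheses of that theorem. If $\phi$ is bounded and $\PP$ has no atoms, existence can fail (Example \ref{ex:bounded}).

We next return to traffic plans of finite mass. A \emph{partial coupling} is a positive measure $\xi$ on $X\times X$ whose marginals are bounded by $\nu^-$ and $\nu^+$, respectively. Set
\[
I(\nu)\coloneqq\sup\left\{\int_{X\times X}\frac{\dd\xi(x,y)}{|x-y|}\ :\ \xi\text{ is a partial coupling}\right\}.
\]

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $I(\nu)<+\infty$, let $\phi$ be concave and unbounded, and let $h$ be bounded. Then \eqref{eq:enL} has a minimizer among traffic plans. More precisely, every minimizing generalized traffic plan $P$ is a traffic plan, and
\begin{equation}\label{eq:massbound}
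\phi\big(P(\Gamma)\big)\le 8\,I(\nu)\sup h .
\end{equation}
\item Let $I(\nu)=+\infty$, and assume that $n\ge2$, that $X$ is convex and that $\supp\nu\subset\operatorname{int}X$. Then there are a concave unbounded cost $\phi$ with $\phi'(0)=+\infty$ and a probability law on countably many damages, all characteristic functions of closed sets, such that \eqref{eq:enL} with $h\equiv1$ has no minimizer among traffic plans.
\end{enumerate}
\end{theorem}

Thus, under the geometric assumptions in (b), the Lagrangian problem is solvable for all concave unbounded costs, all damages and all bounded pay-offs \emph{if and only if} $I(\nu)<+\infty$.

The condition allows the supports to meet, because
\begin{equation}\label{eq:Ibound}
I(\nu)\le\int_X\frac{\dd\nu^+(y)}{\dist(y,\supp\nu^-)} .
\end{equation}
For example, when $n\ge2$ it holds for finitely many point sources placed anywhere in a target with bounded density. It fails for the uniform measures on two squares with a common side, as one sees from the coupling given by reflection.

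Two limitations should be noted. Concavity, which holds for the usual costs $t^\alpha$ with $0<\alpha\le1$, cannot be dropped from (a); see Example \ref{ex:concave}. The cost in (b) depends on $\nu$, and we do not characterize the admissible data for one prescribed cost.

\subsection{Relations with results in the literature}
The Eulerian and Lagrangian theories of branched transport originate in \cite{Xia03} and \cite{MSM03}; see \cite{BCM09}. A pay-off at the boundary was introduced in \cite{XX23}, and the formation of loops under damage was studied on graphs in \cite{KSM10}. The closest work is \cite{DMM25}, from which we take the models. Its Examples 5.3 and 5.4 show that the hypotheses of its Lagrangian theorem cannot simply be deleted. They use damages that leave open only one of many parallel routes, and we borrow this device in Section \ref{sec:sharp}. The new point in Theorem \ref{thm:sharp}(b) is to adapt it to an arbitrary $\nu$ with $I(\nu)=+\infty$, where transports at many scales compete for the same mass.

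The formula for the cost with a diffuse part is due to Brancolini and Wirth \cite{BW18}. Versions of Lemma \ref{lem:structure} are in \cite[Chapter 4]{BCM09} and \cite{BW18}. Lower semicontinuity of the $\phi$-mass of rectifiable currents is proved by slicing in \cite{CDMS17}. We prove the local form that we need for traffic plans, following the density proof of Go\l\k{a}b's theorem in \cite{AT04}. Optimizing scenario by scenario through measurable selections is standard; see \cite[Chapter 14]{RW98}.

In \cite{DMM25} the Eulerian limit network is assembled from limits of the recovery plans along one diagonal subsequence, which requires countably many scenarios. We construct it instead from the weak limit of the \emph{cost measures} of the networks. It then accommodates limits of recovery plans along every subsequence, so the subsequence may depend on $\omega$.

\section{Notations and preliminaries}\label{sec:notations}

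\begin{longtable}{lp{0.76\textwidth}}
\multicolumn{2}{c}{\textbf{Measures and currents}}\\[3pt]
$\mu^d$ & Part of $\mu$ that is singular with respect to $\HH\res E$ for every countably $\HH$-rectifiable set $E$;\\
$\Phi(\mu)$ & Cost measure $\phi(\theta)\HH\res E+\phi'(0)\mu^d$ of $\mu=\theta\HH\res E+\mu^d$;\\
$\sigma\preceq\nu$ & $\sigma^+\le\nu^+$ and $\sigma^-\le\nu^-$;\\
$\|T\|$, $\llbracket\gamma\rrbracket$ & Mass measure of the current $T$; current induced by the curve $\gamma$.\\[5pt]
\multicolumn{2}{c}{\textbf{Traffic plans}}\\[3pt]
$d(\gamma)$ & Distance $|\gamma(1)-\gamma(0)|$ between the endpoints;\\
$E_P$ & The set $\{x:|x|_P>0\}$;\\
$\Lambda_P$ & The measure $\phi(|x|_P)\HH\res E_P+\phi'(0)\,\mu_P\res(X\setminus E_P)$;\\
$\mathcal Q$ & Finite Borel measures on $\Gamma$ that satisfy \eqref{eq:adm};\\
$\mathcal K_C$ & The set $\{Q\in\mathcal Q:\int\Lip(\gamma)\dd Q\le C\}$.
\end{longtable}

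The space $\Gamma$ carries the uniform distance, and measures on it carry the narrow topology. Measurability of a family of plans refers to this topology. A family of currents is measurable if its action on each test form is measurable.

The space $\mathcal Q$ is Polish. The function $\Lip$ has compact sublevels, so $\mathcal K_C$ is compact by Prokhorov's theorem. For the same reason, a sequence of loop-free plans with bounded masses and bounded $\int L$ has a subsequence converging to a traffic plan. For continuous $g\ge0$, the map $Q\mapsto\int g\dd\mu_Q$ is lower semicontinuous, because weighted length is. Since $\nu^-\perp\nu^+$, every $Q\in\mathcal Q$ is concentrated on $\{d>0\}$.

The inequality $\phi(t)\le\lceil t/s\rceil\phi(s)$ gives
\begin{equation}\label{eq:phi}
\phi'(0)=\sup_{t>0}\psi(t),\qquad\psi(s)\ge\tfrac12\psi(t)\quad\text{for }0\le s\le t .
\end{equation}
The function $\phi$ is left-continuous. With $\phi(+\infty)\coloneqq\sup\phi$, it is therefore countably subadditive. The rectifiable and diffuse parts of $\mu$ are additive in $\mu$, so $\Phi$ is monotone and subadditive. We also use the density estimate \cite[Theorem 2.56]{AFP00}: for a finite measure $\lambda$ and a Borel set $A$,
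\begin{equation}\label{eq:density}
\limsup_{r\to0}\frac{\lambda(\overline B(x,r))}{2r}\ge t\quad\forall x\in A\qquad\Longrightarrow\qquad\lambda\ge t\,\HH\res A .
\end{equation}

The image of a rectifiable curve $\gamma$ with $d(\gamma)>0$ contains an arc with the same endpoints. This is a Borel relation between the two curves. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec95}, such an arc $\mathfrak a(\gamma)$ can be chosen in a universally measurable way. The \emph{loop erasure} of a traffic plan $P$ is $\tilde P\coloneqq\mathfrak a_\#(P\res\{d>0\})$. This operation is additive, hence monotone, and it fixes loop-free plans. It satisfies $\mu_{\tilde P}\le\mu_P$ and $|x|_{\tilde P}\le|x|_P$. It preserves admissibility and does not decrease the reward of an admissible plan.

\begin{lemma}\label{lem:structure}
Let $P$ be a traffic plan.
\begin{enumerate}[label=(\roman*)]
\item The set $E_P$ is countably $\HH$-rectifiable, and $\mu_P(A)=0$ for every $\HH$-$\sigma$-finite Borel set $A$ disjoint from $E_P$.
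\item We have $\Phi(\mu_{\tilde P})\le\Lambda_P\le\psi(|x|_P)\mu_P$. If $P$ is loop-free, both are equalities and the rectifiable part of $\mu_P$ is $|x|_P\HH\res E_P$. In particular, $\Mphi(\tilde P)=\Mphi(\mu_{\tilde P})\le\Mphi(P)$ for every $P$.
\item If $P(\Gamma)\le m$ and $m>0$, then $\int L\dd P\le\frac{2m}{\phi(m)}\Mphi(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $\HH$-$\sigma$-finite Borel set $A$, Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\int_A|x|_P\dd\HH=\int_\Gamma\HH(A\cap\im\gamma)\dd P(\gamma).
\end{equation}
Since $\ell_\gamma\ll\HH\res\im\gamma$, this proves the second claim in (i).

For the first claim we may discard constant curves, which affect the multiplicity at countably many points only. A nonconstant curve through $x$ has length at least $r$ in $B(x,r)$ for small $r$. Hence $\liminf_{r\to0}\mu_P(B(x,r))/r\ge|x|_P$. By \eqref{eq:density}, the closed sets $\{|x|_P\ge t\}$, $t>0$, have finite $\HH$ measure. By \eqref{eq:tonelli}, their purely unrectifiable parts are negligible.

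We have $\ell_\gamma\ge\HH\res\im\gamma$, with equality for arcs. Together with (i) and \eqref{eq:tonelli}, this gives the second inequality in (ii) and the statements on loop-free plans. By (i), $\mu_{\tilde P}(E_P\setminus E_{\tilde P})=0$. Hence $\Phi(\mu_{\tilde P})=\Lambda_{\tilde P}\le\Lambda_P$. Finally, (iii) follows from \eqref{eq:phi}.
\end{proof}

Let $P=\sup_jP^{(j)}$ be a generalized traffic plan, and define $|x|_P$, $\mu_P$ and $\Lambda_P$ by the same formulas. The set $E_P=\bigcup_jE_{P^{(j)}}$ is rectifiable. By Lemma \ref{lem:structure}(i), every traffic plan $P'\le P$ satisfies
\begin{equation}\label{eq:sub}
\Lambda_{P'}=\phi(|x|_{P'})\HH\res E_P+\phi'(0)\,\mu_{P'}\res(X\setminus E_P)\le\Lambda_P .
\end{equation}
Monotone convergence then gives
\begin{equation}\label{eq:gen}
\Mphi(P)=\Lambda_P(X)=\lim_{j\to+\infty}\Mphi(P^{(j)}).
\end{equation}

\section{Existence of minimizers for the Eulerian formulation}\label{sec:euler}

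We begin with two results, on the cost and on the reward, which are used for both formulations.

\begin{proposition}[local semicontinuity]\label{prop:lsc}
Let $P^k$ be loop-free traffic plans converging to a traffic plan $P$. Let $\lambda_k\overset{*}{\rightharpoonup}\lambda$ be finite measures on $X$ with $\Lambda_{P^k}\le\lambda_k$. Then $\Lambda_P\le\lambda$.
\end{proposition}

\begin{proof}
It suffices to prove the inequality separately on $X\setminus E_P$ and on $E_P$.
\begin{description}
\item[$\bullet$ The diffuse part.]
Fix $0<c<\phi'(0)$ and $\delta>0$ such that $\psi\ge c$ on $[0,\delta]$. The set $W\coloneqq\{|x|_P<\delta\}$ is relatively open. Let $x\in W$. For small $r$, the closed set of curves that meet $\overline B(x,r)$ has $P$-measure less than $\delta$. Hence its $P^k$-measure is less than $\delta$ for large $k$.

Let $g\in C_c(W)$ be nonnegative. By compactness, $|y|_{P^k}<\delta$ on $\supp g$ for large $k$, so $c\int g\dd\mu_{P^k}\le\int g\dd\lambda_k$. In the limit we obtain $c\mu_P\le\lambda$ on $W\supseteq X\setminus E_P$. Now let $c\uparrow\phi'(0)$.

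\item[$\bullet$ Curves cross small balls centered on $E_P$.]
Let $\tau$ be a Borel unit tangent field of $E_P$, and fix $\varepsilon\in(0,1)$. Let $U(x,r)$ be the set of curves with a closed subpath in $B(x,r)$ on which $(\gamma-x)\cdot\tau(x)$ takes a value below $-(1-\varepsilon)r$ and a value above $(1-\varepsilon)r$. This condition is open in $(x,\tau(x),\gamma)$.

Let $\gamma$ be rectifiable. For $\HH$-a.e.\ $x\in E_P\cap\im\gamma$, its arclength parametrization passes through $x$ at an interior time with derivative $\pm\tau(x)$. For such $x$ we have $\gamma\in U(x,r)$ for all small $r$. By Tonelli's theorem and Fatou's lemma,
\begin{equation}\label{eq:cross}
\liminf_{j\to+\infty}P\big(U(x,1/j)\big)\ge|x|_P\qquad\text{for $\HH$-a.e. }x\in E_P .
\end{equation}

\item[$\bullet$ Slicing.]
Fix $x$ as in \eqref{eq:cross} and $0<t<|x|_P$. Let $r=1/j$ with $j$ large, and put $B=B(x,r)$. Since $U(x,r)$ is open, $P^k(U(x,r))>t$ for large $k$.

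For $|s|<(1-\varepsilon)r$, every curve of $U(x,r)$ meets $D_s\coloneqq\{y\in B:(y-x)\cdot\tau(x)=s\}$. Let $b(s)$ be the $P^k$-measure of the curves that meet $D_s\setminus E_{P^k}$. The corresponding set of pairs $(s,\gamma)$ is analytic, hence measurable. Projections do not increase length, so
\[
\int b(s)\dd s\le\mu_{P^k}(B\setminus E_{P^k}).
\]
For a.e.\ $s$ the set $D_s\cap E_{P^k}$ is countable, and then $t\le\sum_{y\in D_s\cap E_{P^k}}|y|_{P^k}+b(s)$. By countable subadditivity and \eqref{eq:phi},
\[
\phi(t)\le\sum_{y\in D_s\cap E_{P^k}}\phi(|y|_{P^k})+\phi'(0)\,b(s).
\]
We integrate in $s$ and apply the coarea formula on $E_{P^k}$. This gives
\[
2(1-\varepsilon)r\,\phi(t)\le\Lambda_{P^k}(B)\le\lambda_k(B).
\]
Letting $k\to+\infty$, we get $\lambda(\overline B)\ge2(1-\varepsilon)r\,\phi(t)$. Let $t\uparrow|x|_P$, and let $\varepsilon\downarrow0$ along a sequence. Then the upper density of $\lambda$ is at least $\phi(|x|_P)$ at $\HH$-a.e.\ $x\in E_P$. We conclude by \eqref{eq:density}, approximating $\phi(|x|_P)$ from below by simple functions.\qedhere
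\end{description}
\end{proof}

After setting $h=0$ on a null set of scenarios, we may assume that $H(\omega)\coloneqq\int h(\omega,\cdot)\dd|\nu|$ is finite for every $\omega$. On $\mathcal Q$ we have $0\le G(\omega,\cdot)\le H(\omega)$, and $H$ is integrable.

\begin{lemma}[optimal recovery plans]\label{lem:selection}
The function $G$ is jointly measurable on $\Omega\times\mathcal Q$ and upper semicontinuous in the second variable. For every nonempty compact set $\mathcal C\subset\mathcal Q$ there is a measurable family $Q_\omega\in\mathcal C$ such that $G(\omega,Q_\omega)=\max_{\mathcal C}G(\omega,\cdot)$ for every $\omega$.
\end{lemma}

\begin{proof}
Since $f(\omega,\cdot)$ is upper semicontinuous, the infimum defining $\hat f$ can be taken over rational times. Thus $\hat f$ is jointly measurable and upper semicontinuous in $\gamma$. A monotone class argument gives the measurability of $G$.

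Replace $h(\omega,\cdot)$ by a continuous $g\ge0$. The integrand of $G$ becomes bounded and upper semicontinuous, so its integral is upper semicontinuous in $Q$. By \eqref{eq:adm}, the replacement changes $G(\omega,Q)$ by at most $\|h(\omega,\cdot)-g\|_{L^1(|\nu|)}$, uniformly in $Q\in\mathcal Q$. Hence $G(\omega,\cdot)$ is a uniform limit of upper semicontinuous functions.

Since $\mathcal F$ is complete, a measurable subset of $\Omega\times\mathcal C$ has a measurable projection on $\Omega$. If its sections are nonempty, it also has a measurable selection; see \cite[Theorems III.22 and III.23]{CV77}. The first fact, applied to the sets $\{G>t\}$, shows that $V\coloneqq\max_{\mathcal C}G$ is measurable. The second, applied to $\{G=V\}$, gives the family.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euler}]
Let $(\mu^k,\{Q^k_\omega\})$ be a minimizing sequence.
\begin{description}
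\item[$\bullet$ A priori bounds.]
The expected reward is at most $\int H\dd\PP$, and the null competitor has zero energy. We may therefore assume that $\lambda_k\coloneqq\Phi(\mu^k)$ satisfies $\lambda_k(X)\le C$ and $\lambda_k\overset{*}{\rightharpoonup}\lambda$. By Lemma \ref{lem:structure},
\begin{equation}\label{eq:apriori}
\Lambda_{\tilde Q^k_\omega}\le\lambda_k,\qquad\tilde Q^k_\omega\in\mathcal K_{2\beta C/\phi(\beta)}\qquad\forall k,\omega .
\end{equation}

\item[$\bullet$ Construction of the network.]
Write $\lambda=\rho\HH\res E+\lambda^d$, and define
\[
\theta(x)\coloneqq\max\{t\in[0,\beta]:\phi(t)\le\rho(x)\},\qquad\mu\coloneqq\theta\HH\res E+\frac{\lambda^d}{\phi'(0)} .
\]
The maximum exists because $\phi$ is lower semicontinuous. The last term is zero if $\phi'(0)=+\infty$. By \eqref{eq:phi} we have $\theta\le2\beta\rho/\phi(\beta)$, so $\mu$ is finite. Moreover $\Phi(\mu)\le\lambda$, and hence
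\begin{equation}\label{eq:costE}
\Mphi(\mu)\le\lambda(X)=\lim_{k\to+\infty}\Mphi(\mu^k).
\end{equation}
Every loop-free admissible plan $Q$ satisfies
\begin{equation}\label{eq:key}
\Phi(\mu_Q)\le\lambda\quad\Longrightarrow\quad\mu_Q\le\mu .
\end{equation}
Indeed, comparing the rectifiable parts gives $\phi(|x|_Q)\le\rho\mathbf 1_E$ $\HH$-a.e. Since $|x|_Q\le\beta$, it follows that $|x|_Q\le\theta\mathbf 1_E$. Comparing the diffuse parts gives $\phi'(0)\mu_Q^d\le\lambda^d$.

\item[$\bullet$ Construction of the recovery plans.]
The set
\[
\mathcal C(\mu)\coloneqq\{Q\in\mathcal K_{\mu(X)}:\mu_Q\le\mu\}
\]
is compact and contains $0$. Let $Q_\omega\in\mathcal C(\mu)$ be the family given by Lemma \ref{lem:selection}.

Fix $\omega$. By \eqref{eq:apriori}, there is a subsequence, depending on $\omega$, along which $G(\omega,Q^k_\omega)$ tends to its upper limit and $\tilde Q^k_\omega$ converges to an admissible traffic plan $Q$. Lemma \ref{lem:structure} and Proposition \ref{prop:lsc} give $\Phi(\mu_{\tilde Q})\le\Lambda_Q\le\lambda$. By \eqref{eq:key}, $\tilde Q\in\mathcal C(\mu)$. Therefore
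\[
\limsup_{k\to+\infty}G(\omega,Q^k_\omega)\le G(\omega,Q)\le G(\omega,\tilde Q)\le G(\omega,Q_\omega).
\]
Fatou's lemma with majorant $H$, together with \eqref{eq:costE}, shows that $(\mu,\{Q_\omega\})$ is a minimizer. If $\phi'(0)=+\infty$, every network of finite cost is rectifiable.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:currents}]
We use Smirnov's decomposition \cite{Smi93} in the following form; see \cite[Proposition 3.8 and Theorem 5.1]{PS12}. For every compactly supported normal $1$-current $T$ there is a finite measure $Q$ on arcs such that
\[
\mu_Q\le\|T\|,\qquad(e_0)_\#Q=(\partial T)^-,\qquad(e_1)_\#Q=(\partial T)^+ .
\]
The first inequality implies that $Q$-a.e.\ arc lies in $\supp T$.

Let $(\mu,\{T_\omega\})$ be a competitor for \eqref{eq:enC}. For each $\omega$, the decomposition gives $Q\in\mathcal C(\mu)$ with $G(\omega,Q)=\int h(\omega,\cdot)\dd|\partial T_\omega|$. By Lemma \ref{lem:selection}, the energy of this competitor is at least the minimum of \eqref{eq:enE}.

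Conversely, let $(\mu,\{Q_\omega\})$ minimize \eqref{eq:enE}. Let $Q'_\omega\coloneqq\hat f(\omega,\cdot)Q_\omega$ be the restriction of $Q_\omega$ to the curves that avoid $S_\omega$, and set $T_\omega\coloneqq\int\llbracket\gamma\rrbracket\dd Q'_\omega$. This family is measurable, $\|T_\omega\|\le\mu$, and $\supp T_\omega\subseteq X\setminus S_\omega$. The two marginals of $Q'_\omega$ are mutually singular, so they form the Jordan decomposition of $\partial T_\omega$. Thus $\partial T_\omega\preceq\nu$ and the two energies agree. Finally, if $\mu$ is a rectifiable measure on $E$, then $Q'_\omega$-a.e.\ curve is tangent to $E$ along almost all of its length. In that case $T_\omega$ is rectifiable.
\end{proof}

\section{Existence of minimizers for the Lagrangian formulation}\label{sec:lagr}

If $P$ is a traffic plan, replacing $(P,\{P_\omega\})$ by $(\tilde P,\{\tilde P_\omega\})$ does not increase the energy. The new family is measurable because $\mathfrak a$ agrees $P$-a.e.\ with a Borel map and $P_\omega\le P$. In particular, the infimum over generalized traffic plans is at most the infimum over traffic plans.

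\begin{proof}[Proof of Theorem \ref{thm:lagr}]
Let $(P^k,\{P^k_\omega\})$ be a minimizing sequence of generalized competitors. As before, we may assume that $\Mphi(P^k)\le C$ and $\Lambda_{P^k}\overset{*}{\rightharpoonup}\lambda$. By Lemma \ref{lem:structure}(iii), all the $P^k_\omega$ lie in the compact set $\mathcal K\coloneqq\mathcal K_{2\beta C/\phi(\beta)}$.
\begin{description}
\item[$\bullet$ Truncation when $\phi$ is unbounded.]
Let $P$ be a generalized traffic plan with $\Mphi(P)\le C$, and let $s>0$. If $P'\le P\res\{d>s\}$ is a traffic plan of mass $m>0$, then Lemma \ref{lem:structure}(iii) gives
\begin{equation}\label{eq:trunc}
sm\le\int L\dd P'\le\frac{2mC}{\phi(m)} .
\end{equation}
Hence $\phi(m)\le2C/s$, which bounds $m$. Lemma \ref{lem:structure}(iii) then bounds $\int L\dd P'$. By monotone convergence, $P\res\{d>s\}$ is a traffic plan whose mass and total length are bounded in terms of $s$, $C$ and $\phi$.

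Let $\chi_j(\gamma)\coloneqq\min\{1,(j\,d(\gamma)-1)^+\}$. These functions are continuous, vanish on $\{d\le1/j\}$ and increase to $\mathbf 1_{\{d>0\}}$. We set $R^k_j\coloneqq\chi_jP^k$.

\item[$\bullet$ Truncation when $\phi$ is bounded.]
In this case $\PP$ is purely atomic, with atoms $A_1,A_2,\dots$. The family $P^k_\omega$ is a.e.\ equal to a constant $Q^k_i$ on $A_i$. Along a diagonal subsequence, $Q^k_i\to Q_i$ for every $i$. We let $R^k_j$ be the least measure that dominates $Q^k_i$ for all $i\le j$. It is bounded both by $P^k$ and by $\sum_{i\le j}Q^k_i$.

\item[$\bullet$ Construction of the network.]
In both cases $R^k_j\le R^k_{j+1}\le P^k$. For fixed $j$, the masses and total lengths of the $R^k_j$ are bounded. Along a diagonal subsequence, $R^k_j$ converges to a traffic plan $R_j$ for every $j$, and $R_j\le R_{j+1}$. We define
\[
P\coloneqq\sup_j\tilde R_j .
\]
By \eqref{eq:sub}, Proposition \ref{prop:lsc} and Lemma \ref{lem:structure}, we have $\Mphi(\tilde R_j)\le\lambda(X)$. By \eqref{eq:gen},
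\[
\Mphi(P)\le\lambda(X)=\lim_{k\to+\infty}\Mphi(P^k).
\]

\item[$\bullet$ Construction of the recovery plans.]
By Fatou's lemma, it remains to find a measurable family of admissible traffic plans $P_\omega\le P$ such that
\begin{equation}\label{eq:goal}
\limsup_{k\to+\infty}G(\omega,P^k_\omega)\le G(\omega,P_\omega)\qquad\text{for a.e. }\omega .
\end{equation}
If $\phi$ is bounded, then $Q_i\le R_i$, and we take $P_\omega\coloneqq\tilde Q_i$ on $A_i$.

If $\phi$ is unbounded, let $\mathcal C\coloneqq\{Q\in\mathcal Q:Q\le P\}$. Applying Lemma \ref{lem:structure}(iii) to the plans $Q\res\{L\le j\}$, we see that $\mathcal C\subseteq\mathcal K$. For $Q\in\mathcal Q$, the inequality $Q\le P$ is equivalent to $\chi_jQ\le\chi_jP$ for all $j$. Each $\chi_jP$ is finite by the first step. Hence $\mathcal C$ is closed, and so it is compact. Let $P_\omega\in\mathcal C$ be given by Lemma \ref{lem:selection}.

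Fix $\omega$, and let $Q$ be a limit of $P^k_\omega$ along a subsequence that realizes the upper limit in \eqref{eq:goal}. From $\chi_jP^k_\omega\le R^k_j$ we get $\chi_jQ\le R_j$. Since $\chi_j$ depends only on the endpoints, $\chi_j\tilde Q\le\tilde R_j\le P$. Thus $\tilde Q\in\mathcal C$, and \eqref{eq:goal} follows from the upper semicontinuity of $G$.

\item[$\bullet$ Comparison with traffic plans.]
If $\phi$ is unbounded, restrict $P$ and all the $P_\omega$ to $\{d>s\}$. If $\phi$ is bounded, replace $P$ by $\tilde R_j$ and set $P_\omega=0$ outside $\bigcup_{i\le j}A_i$. In both cases the network becomes a traffic plan and its cost does not increase. The loss of expected reward vanishes as $s\to0$ or $j\to+\infty$, by dominated convergence. So the two infima agree. If $\phi$ is unbounded and $0<s<\dist(\supp\nu^-,\supp\nu^+)$, no reward is lost, which proves the last assertion.\qedhere
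\end{description}
\end{proof}

Estimate \eqref{eq:trunc} uses only a bound on the cost, and it degenerates as $s\to0$. To control the short curves we use minimality, one scale at a time.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Let $(P,\{P_\omega\})$ be a generalized minimizer; one exists by Theorem \ref{thm:lagr}. For $j\in\mathbb Z$, set $P^{(j)}\coloneqq P\res\{d>2^{-j}\}$ and $M_j\coloneqq P^{(j)}(\Gamma)$. By \eqref{eq:trunc}, each $P^{(j)}$ is a traffic plan. Moreover $M_j=0$ for very negative $j$, and $M_j\uparrow P(\Gamma)$. The measure
\[
\xi\coloneqq\int_\Omega(e_0,e_1)_\#P_\omega\dd\PP(\omega)
\]
is a partial coupling. Comparing the minimizer with its restriction to $\{d>2^{-j}\}$, we find
\begin{equation}\label{eq:upper}
\Mphi(P)-\Mphi(P^{(j)})\le2\sup h\cdot\xi\big(\{|x-y|\le2^{-j}\}\big).
\end{equation}

Suppose that $M_{j+1}>M_j$, and let $q$ be the slope of the chord of $\phi$ over $[M_j,M_{j+1}]$. By concavity, $\phi'(0)\ge q$, and
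\[
\phi(b)-\phi(a)\ge q(b-a)\qquad\text{whenever }0\le a\le b,\quad a\le M_j,\quad b\le M_{j+1}.
\]
We apply this in \eqref{eq:sub} with $a=|x|_{P^{(j)}}$ and $b=|x|_{P^{(j+1)}}$. The curves charged by $P^{(j+1)}-P^{(j)}$ have length at least $2^{-j-1}$, so
\[
\Mphi(P^{(j+1)})-\Mphi(P^{(j)})\ge q\int L\dd\big(P^{(j+1)}-P^{(j)}\big)\ge2^{-j-1}\big(\phi(M_{j+1})-\phi(M_j)\big).
\]
Together with \eqref{eq:upper}, this gives
\[
\phi(M_{j+1})-\phi(M_j)\le2^{j+2}\sup h\cdot\xi\big(\{|x-y|\le2^{-j}\}\big),
\]
which is trivially true also when $M_{j+1}=M_j$. We sum over $j$ and use $\sum_{2^j\le1/r}2^{j+2}\le8/r$. The result is $\sup_j\phi(M_j)\le8I(\nu)\sup h$. Since $\phi$ is unbounded and left-continuous, $P$ is finite and \eqref{eq:massbound} holds. Lemma \ref{lem:structure}(iii), applied to the $P^{(j)}$, gives $\int L\dd P<+\infty$. Thus $P$ is a traffic plan.
\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharp}

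\subsection{The condition on the boundary datum}
To prove Theorem \ref{thm:sharp}(b), we construct for each $k$ finitely many damages under which every network of mass at most $k$ can be improved cheaply. We enclose the mass in small cubes with many doors, of which only one is open in each scenario. A network of bounded mass must then leave some nearby pair of cubes underused.

\begin{lemma}\label{lem:gadget}
Let $X$ and $\nu$ be as in Theorem \ref{thm:sharp}(b). There is $c=c(n)$ such that, for all $k\ge1$ and $\varepsilon>0$, there are closed sets $F_1,\dots,F_N\subseteq X$ and a finite family $\mathcal R$ of pairs $(R,m)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each pair, $m>0$ and $R$ is a loop-free traffic plan with rectifiable intensity and $\mu_R(X)\le c\varepsilon m$.
\item Let $P$ be a traffic plan with $P(\Gamma)\le k$. For $i=1,\dots,N$, let $P_i\le P$ be admissible and concentrated on curves in $F_i$. Then there are $(R,m)\in\mathcal R$ and plans $R_i\le R$, concentrated on curves in $F_i$, such that each $P_i+R_i$ is admissible and
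\[
\frac1N\sum_{i=1}^NR_i(\Gamma)\ge\frac m2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Set $S_0\coloneqq(64k+\beta)/\varepsilon$, and choose a partial coupling $\xi$ with $\int|x-y|^{-1}\dd\xi>S_0$.
\begin{description}
\item[$\bullet$ Discretization.]
Translate the dyadic grids so that all their hyperplanes are $|\nu|$-null. In a given generation, let $\{C_u\}_{u\in U}$ be the open cubes with $\nu^+(C_u)<\nu^-(C_u)/8$. Let $\{C_v\}_{v\in V}$ be those with $\nu^-(C_v)<\nu^+(C_v)/8$. The two families are finite and disjoint. Let $d_{uv}$ be the distance between the centers of $C_u$ and $C_v$.

Since $\nu^-\perp\nu^+$, the martingale convergence theorem shows that $\xi$-a.e.\ $(x,y)$ lies in some $C_u\times C_v$ for all large generations. By Fatou's lemma, we can fix a generation in which
\[
\sum_{u,v}\frac{\xi(C_u\times C_v)}{d_{uv}}>S_0 .
\]
We take it so large that $X$ contains every closed grid cube that meets the closed convex hull of the selected cubes. This is possible because the convex hull of $\supp\nu$ is a compact subset of $\operatorname{int}X$.

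For $z\in U\cup V$, choose a concentric closed cube $B_z\subset C_z$. Set
\[
w_u\coloneqq\nu^-(B_u),\qquad w_v\coloneqq\nu^+(B_v),\qquad\sigma_{uv}\coloneqq\frac{\xi(B_u\times B_v)}{d_{uv}} .
\]
If the $B_z$ are large enough, then
\begin{equation}\label{eq:pure}
\nu^+(C_u)<\frac{w_u}8,\qquad\nu^-(C_v)<\frac{w_v}8,\qquad S\coloneqq\sum_{u,v}\sigma_{uv}>S_0 .
\end{equation}
We call $\sigma_{uv}$ the \emph{weight} of the pair $(u,v)$.

\item[$\bullet$ The number of doors.]
Define $\rho_u\coloneqq w_u^{-1}\sum_v\sigma_{uv}$ and $\rho_v\coloneqq w_v^{-1}\sum_u\sigma_{uv}$. Call $(u,v)$ \emph{good} if
\[
\rho_ud_{uv}\le4,\qquad\rho_vd_{uv}\le4,\qquad d_{uv}\le8\varepsilon .
\]
The pairs that violate the first condition have total weight at most
\[
\sum_u\frac{\rho_u}4\sum_v\xi(B_u\times B_v)\le\frac14\sum_u\rho_uw_u=\frac S4 .
\]
The same bound holds for the second condition. The pairs that violate the third have weight at most $\beta/(8\varepsilon)\le S/4$. Hence the good pairs have total weight at least $S/4$.

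Let $N_z$ be the least element of $\{1,2,4,\dots\}$ with $N_z\ge\varepsilon\rho_z$. Set $N_{uv}\coloneqq\max\{N_u,N_v\}$ and $N\coloneqq\max_zN_z$. Since $N_z\le\max\{1,2\varepsilon\rho_z\}$, we have
\begin{equation}\label{eq:good}
N_{uv}\,d_{uv}\le8\varepsilon\qquad\text{for every good pair.}
\end{equation}

\item[$\bullet$ The damages.]
For each $z$, choose $N_z$ disjoint closed segments $D_{z,a}$, $a\in\mathbb Z/N_z\mathbb Z$, that join a face of $B_z$ perpendicularly to the corresponding face of $C_z$. This is possible because $n\ge2$. These segments are the \emph{doors}. For $i=1,\dots,N$, define the closed set
\[
F_i\coloneqq X\setminus\bigcup_{z\in U\cup V}\Big(C_z\setminus\big(B_z\cup D_{z,\,i\bmod N_z}\big)\Big).
\]

\item[$\bullet$ The family $\mathcal R$.]
Fix a good pair $(u,v)$ and $a\in\mathbb Z/N_{uv}\mathbb Z$. Both $N_u$ and $N_v$ divide $N_{uv}$, so $a$ determines one door of each of the two cubes. Join the outer ends of these doors by a segment. Replace each piece that crosses an open grid cube by a shortest path on the boundary of that cube. The resulting polygonal path lies in $X$ and has length at most $C(n)d_{uv}$. Extend it through the doors to the centers of $B_u$ and $B_v$.

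Given $x\in B_u$, connect the center of $B_u$ to $x$ through the centers of nested dyadic subcubes of $B_u$ that contain $x$, chosen in a Borel way. This is the dyadic irrigation of \cite{Xia03}. Do the same for $y\in B_v$. We obtain a curve $\gamma^a_{x,y}$ from $x$ to $y$, which lies in $F_i$ whenever $i\equiv a\bmod N_{uv}$. The side of the grid is at most $d_{uv}$, so its length is at most $c\,d_{uv}/8$ for a suitable $c=c(n)$. Apart from their endpoints, all these curves lie in one countable union of segments.

Let $m\coloneqq\min\{w_u,w_v\}$. Let $R^a$ be the loop erasure of the image of
\[
\frac m{w_uw_v}\,(\nu^-\res B_u)\otimes(\nu^+\res B_v)
\]
under $(x,y)\mapsto\gamma^a_{x,y}$, and set $R\coloneqq\sum_aR^a$. Then $\mu_R$ is rectifiable. By \eqref{eq:good},
\[
\mu_R(X)\le N_{uv}\,m\,\frac{c\,d_{uv}}8\le c\varepsilon m .
\]
We let $\mathcal R$ consist of these pairs $(R,m)$, one for each good pair. This proves (i).

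\item[$\bullet$ An underused good pair.]
Let $P$ and $P_i$ be as in (ii). For $u\in U$, set
\[
p_u\coloneqq P(\{\gamma(0)\in B_u\}),\qquad t_u(i)\coloneqq\frac{P_i(\{\gamma(0)\in B_u\})}{w_u},\qquad\bar t_u\coloneqq\frac1N\sum_{i=1}^Nt_u(i).
\]
For $v\in V$, define the same quantities with $\gamma(1)$ in place of $\gamma(0)$.

By \eqref{eq:pure}, the curves that start in $B_u$ and end in $C_u$ have $P_i$-measure at most $w_u/8$. Every other curve that starts in $B_u$ meets $C_u\setminus B_u$. Since the doors are disjoint, such a curve lies in $F_i$ for at most one residue of $i$ modulo $N_u$. The same argument applies to $v\in V$. Averaging in $i$ and using $P_i\le P$, we get
\[
\bar t_z\le\frac18+\frac{p_z}{N_zw_z}\qquad\forall z\in U\cup V .
\]
Call $z$ \emph{busy} if $\bar t_z>1/4$. In that case $p_z>N_zw_z/8\ge\varepsilon\rho_zw_z/8$. Now $\rho_zw_z$ is the total weight of the pairs that contain $z$. Hence the pairs with a busy index have total weight at most
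\[
\frac8\varepsilon\sum_{z\in U\cup V}p_z\le\frac{16k}\varepsilon<\frac S4 .
\]
So there is a good pair $(u,v)$ with $\bar t_u\le1/4$ and $\bar t_v\le1/4$.

\item[$\bullet$ The additional transport.]
Let $(R,m)$ correspond to this pair. Write the unused mass as
\[
\nu^--(e_0)_\#P_i=g_i^-\nu^-,\qquad\nu^+-(e_1)_\#P_i=g_i^+\nu^+,\qquad0\le g_i^\pm\le1 .
\]
Define $R_i\coloneqq g_i^-(\gamma(0))\,g_i^+(\gamma(1))\,R^{\,i\bmod N_{uv}}$. Since $m\le w_u$ and $m\le w_v$, the marginals of $R_i$ are bounded by $g_i^-\nu^-$ and $g_i^+\nu^+$. Thus $P_i+R_i$ is admissible. Finally,
\[
R_i(\Gamma)=m\big(1-t_u(i)\big)\big(1-t_v(i)\big)\ge m\big(1-t_u(i)-t_v(i)\big),
\]
and averaging in $i$ proves (ii).\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
For every $k\ge1$, apply Lemma \ref{lem:gadget} with $\varepsilon_k\coloneqq2^{-k}/(4ck)$. This gives sets $F_{k,1},\dots,F_{k,N(k)}$ and a finite family $\mathcal R_k$. The scenarios are the pairs $(k,i)$, with probability $2^{-k}/N(k)$ and damage $\mathbf 1_{F_{k,i}}$.

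By dominated convergence, we can choose $\delta_j\in(0,2^{-j})$ such that
\[
\int_{E_R}\min\{|x|_R,\delta_j\}\dd\HH\le2^{-j-3}m\qquad\forall(R,m)\in\mathcal R_1\cup\dots\cup\mathcal R_j .
\]
Define
\[
\phi(t)\coloneqq t+\sum_{j\ge1}\min\{t,\delta_j\}.
\]
This function is continuous, concave, strictly increasing and unbounded, and $\phi'(0)=+\infty$. It satisfies $\phi(t)\le kt+\sum_{j\ge k}\min\{t,\delta_j\}$. For $(R,m)\in\mathcal R_k$ the intensity of $R$ is rectifiable, so
\begin{equation}\label{eq:cheap}
\Mphi(R)\le kc\varepsilon_km+\sum_{j\ge k}2^{-j-3}m=2^{-k-1}m .
\end{equation}

Let $(P,\{P_{k,i}\})$ be a competitor whose network is a traffic plan. Without increasing the energy, we may assume that $P$ is loop-free and that each $P_{k,i}$ is concentrated on curves in $F_{k,i}$. Fix $k\ge P(\Gamma)$, and take $(R,m)\in\mathcal R_k$ and $R_i$ from Lemma \ref{lem:gadget}(ii). Replace $P$ by $P+R$ and $P_{k,i}$ by $P_{k,i}+R_i$, and keep the other recovery plans.

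By subadditivity and \eqref{eq:cheap}, the cost grows by at most $2^{-k-1}m$. Each delivered unit of mass earns $2$, so the expected reward grows by at least $2^{-k}m$. The energy strictly decreases, and therefore no traffic plan is a minimizer.
\end{proof}

\subsection{Properties of the cost}
The first example shows that concavity cannot be removed from Theorem \ref{thm:sharp}(a). When $\phi$ is constant on an interval, short curves can travel for free along an existing branch.

\begin{example}\label{ex:concave}
Let $\phi(t)=\lceil t\rceil$ and $h\equiv2$. For $j\ge1$, set $m_j=8^{-j}$, $N_j=8^j/2$, $p_j=(4^{-j},0)$ and $y_j=2p_j$. Choose a point $x_j$ slightly above $p_j$. Join it to $p_j$ by $N_j$ arcs in the upper half-plane, called doors. The doors are disjoint except at their endpoints, meet the axis only at $p_j$, and each has length less than $m_j2^{-N_j}$. Let $X$ be the union of the doors and of the segment $[0,1]\times\{0\}$, so that $\HH(X)<2$. Set
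\[
\nu^-=\tfrac12\delta_{(0,0)}+\sum_jm_j\delta_{x_j},\qquad\nu^+=\tfrac12\delta_{(1,0)}+\sum_jm_j\delta_{y_j}.
\]
Since $\dist(y_j,\supp\nu^-)\ge4^{-j}$, estimate \eqref{eq:Ibound} gives $I(\nu)<+\infty$. The scenario $\omega\in\{1,2,\dots\}$ has probability $2^{-\omega}$. For every $j$, it removes the interiors of all the doors of $x_j$ except the one numbered $\omega\bmod N_j$.

Give mass $1/2$ to the segment. For $j\le J$, give mass $m_j$ to each of the $N_j$ arcs from $x_j$ to $y_j$. All multiplicities are at most $1$, so the cost is at most $\HH(X)$. Letting $J\to+\infty$, we see that the infimum of the energy is at most $e\coloneqq\HH(X)-4\beta$.

Now let $P$ be the network of a loop-free competitor of finite mass. Let $\Delta\ge0$ be the difference between $4\beta$ and the expected reward. Then $\Delta>0$. Indeed, $\Delta=0$ would force $P$ to give mass at least $m_j$ to the arcs that leave $x_j$ through each door, and so $P(\Gamma)\ge\sum_jN_jm_j=+\infty$.

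Suppose that the multiplicity vanishes at an interior point of the segment other than the $p_j$ and $y_j$. The source exceeds the target by at least $1/2$ to the left of this point. Hence $\Delta\ge2>\HH(X)$, and the energy exceeds $e$. Otherwise the cost is at least $\HH(X)-l$, where $l$ is the total length of the doors that contain a point of zero multiplicity. Each such door of $x_j$ is the only open one in some scenario $\omega\le N_j$, and so it contributes at least $4m_j2^{-N_j}$ to $\Delta$. These losses concern distinct pairs $(j,\omega)$, so $l\le\Delta/4$. Again the energy exceeds $e$. Thus no traffic plan is a minimizer.
\end{example}

The second example shows that the alternative in Theorem \ref{thm:lagr} cannot be dropped. Theorem \ref{thm:euler} still applies to these data.

\begin{example}\label{ex:bounded}
Let $\phi=\mathbf 1_{(0,+\infty)}$, $h\equiv7$ and $\nu=\delta_{(1,0)}-\delta_{(0,0)}$. For $j\ge1$, let $O_j$ be the circle with diameter $[1-2^{1-j},1-2^{-j}]\times\{0\}$. Let $X$ be the closure of $\bigcup_jO_j$, so that $\HH(X)=\pi$. Let $\Omega=\{\text{upper},\text{lower}\}^{\mathbb N}$, with the completed law of independent fair coins. Set $f(\omega,\cdot)=1-2^{-j}$ on the open half of $O_j$ opposite to $\omega_j$, and $f=1$ elsewhere.

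The arcs from $(0,0)$ to $(1,0)$ are indexed by $s\in\Omega$, and $\hat f(\omega,\gamma_s)=1$ only if $s=\omega$. Choose one arc for each of the $2^J$ possible initial strings of length $J$, and give it unit mass. The cost is at most $\pi$, and the optimal reward is at least $14(1-2^{-J})$. So the infimum of the energy is at most $\pi-14$.

Let $P$ be a generalized traffic plan. If its multiplicity is positive on all the open half-circles, then its cost is at least $\pi$. Its expected reward is less than $14$, because $P$ has only countably many atoms. Otherwise, let $j$ be the first index for which an open half of $O_j$ contains a point of zero multiplicity. The cost is at least $\pi(1-2^{1-j})$. The other half is damaged with probability $1/2$, so the expected reward is at most $14(1-2^{-j-1})$. The energy is then at least $\pi-14+(7-2\pi)2^{-j}$. In both cases it exceeds $\pi-14$, so there is no minimizer.
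\end{example}

\end{document}
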